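\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\pr}{\mathbb{P}}
\newcommand*{\var}{\mathrm{var}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand*{\Unif}{\mathcal{U}}
\newcommand*{\OO}{\mathcal{O}}
\newcommand*{\Ih}{\widehat{I}_{\mathrm{AdaStrat}}}
\newcommand*{\Dh}{\widehat{\Delta}}
\DeclareMathOperator{\rmse}{RMSE}
\DeclareMathOperator{\vol}{Vol}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{A short convergence proof for stratified Monte Carlo based on decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  An integral over $[0,1]^s$ may be estimated without bias by learning a
  decision tree from $N$ preliminary points, and then drawing one point in each
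  of its $N$ leaves. The main theorem of Chopin, Wang and Gerber states that,
  for a class of increasing integrands, the root mean square error is
  $\OO(N^{-1/2-r})$ for every $r$ below a certain threshold $r(s)<0.55/s$. We
  give a short proof of this theorem, based on Chebyshev's inequality and a
  pigeonhole argument on the sides of the leaves. It needs neither oracle trees
  nor exponential inequalities. It works under a weaker assumption, and gives
  $r=1/s$ as soon as $s\geq 3$. As a complement, we show that $N^{-1/2-1/s}$ is
  the exact order of the error in every dimension.
\end{abstract}

\section{Introduction}

\subsection{General motivation}

We consider the problem of estimating
\[
  I(f)=\int_{[0,1]^s} f(x)\dd x
\]
from $\OO(N)$ evaluations of $f$. Independent uniform sampling gives an RMSE
(root mean square error) of order $N^{-1/2}$. Drawing one point in each of $N$
congruent sub-cubes, as in \citet{haber}, gives $\OO(N^{-1/2-1/s})$ for Lipschitz
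functions, and no method has a better worst-case rate over $\mathcal{C}^1$
functions \citep{bahvalov}. However, any such grid has at least $2^s$ cells.

\citet{cwg} remove this restriction by taking as strata the leaves of a
regression tree. Their estimator, AdaStrat, is defined whenever $N$ is a power of
two. (Bisection guided by estimated variances also underlies the MISER algorithm
of \citealp{miser}.) Their main result, Theorem~3, says that AdaStrat improves on
the rate $N^{-1/2}$ by a polynomial factor. The purpose of this paper is to prove
that result more simply.

\subsection{Proposed approach}

The original proof tracks the factor by which each split reduces the variance. We
track instead the lengths of the sides of the rectangles, using two observations.

First, cutting a side of length $\mu$ removes an amount of variance of order
$\mu^2$. The algorithm is therefore unlikely to cut a side that is much shorter
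than the longest one, unless the rectangle holds few data points.

Second, a leaf has volume $1/N$, so one of its sides has length at most
$N^{-1/s}$. If it also has a long side, then, in one of its ancestors of large
volume, a short side must have been cut while a long one was available.

Thus a typical leaf has diameter of order $N^{-1/s}$, like the cubes of Haber's
estimator, and the rate follows.

\subsection{Plan and notations}

Section~\ref{sec:algo} recalls the estimator. Section~\ref{sec:conv} discusses
earlier work and states the results. Section~\ref{sec:disc} mentions some open
questions. The proofs are in the appendix.

Let $e_1,\dots,e_s$ be the canonical basis of $\R^s$. By a \emph{rectangle} we
always mean a product of $s$ dyadic intervals
$[a2^{-l},(a+1)2^{-l})\subset[0,1)$, possibly of different lengths. A rectangle
$R$ has side lengths $\mu_1(R),\dots,\mu_s(R)$, volume $\vol(R)$, and longest
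side
\[
  h(R)=\max_{j}\mu_j(R).
\]
Its lower and upper halves in direction $j$ are $R[j]^-$ and $R[j]^+$, and
$\Unif(R)$ is the uniform distribution on $R$.

\section{The algorithm}\label{sec:algo}

\subsection{Decision trees}

Let $N=2^k$, and let $X_1,\dots,X_N$ be independent and uniform on $[0,1)^s$. For
any rectangle $R$, let $\Delta(R)$ be the variance of $f(X)$ when
$X\sim\Unif(R)$. Let $\Dh(R)$ be the unbiased empirical variance of the values
$f(X_n)$ such that $X_n\in R$, with $\Dh(R)=+\infty$ if there are fewer than two
of them. Put
\[
  \Dh(R,j)=\frac{\Dh(R[j]^-)+\Dh(R[j]^+)}{2},
  \qquad
  \Delta(R,j)=\frac{\Delta(R[j]^-)+\Delta(R[j]^+)}{2}.
\]
The root of the tree is $[0,1)^s$. A node $R$ of depth less than $k$ has children
$R[j]^-$ and $R[j]^+$, where $j$ minimises $\Dh(R,\cdot)$. Ties are broken at
random, although any other rule would do. The $N$ leaves have volume $1/N$, and
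we write $Q(x)$ for the leaf that contains $x$.

\subsection{The estimator}

Given the tree, draw $\widetilde X_Q\sim\Unif(Q)$ independently for each leaf
$Q$, and set
\[
  \Ih=\frac1N\sum_Q f(\widetilde X_Q).
\]
Conditionally on the tree, this estimator has mean $I(f)$ and variance
$N^{-2}\sum_Q\Delta(Q)$. Hence
\begin{equation}\label{eq:mse}
  \rmse(\Ih)^2=\frac1N\int_{[0,1)^s}\E\big[\Delta(Q(x))\big]\dd x .
\end{equation}

\section{Convergence study}\label{sec:conv}

\subsection{Relation to the existing literature}

The only earlier proof of the theorem that we know of is that of \citet{cwg}. It
first establishes a contraction of the variance at each level of an oracle tree,
grown with $\Delta$ in place of $\Dh$. It then introduces $\varepsilon$-oracle
trees to handle near ties, and uses the concentration inequality of
\citet{maurer} to compare the estimated tree with such a tree down to a carefully
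chosen depth. Finally, it lets $\varepsilon$ tend to zero. None of these steps is
needed here. We do retain two elementary devices from that paper: the lower bound
in \eqref{eq:gain} below, and conditioning on the number of points in a
rectangle.

Level-by-level contraction is also the usual route to convergence rates for
greedy trees in regression \citep{chi,mazumder}. \citet{xu} point out that it may
give pessimistic exponents, and work instead along the path from the root to a
given point, as we do. They treat noisy data and a data-driven stopping rule,
rely on uniform concentration inequalities, and obtain minimax rates up to
logarithmic factors. The device of locating a wrong split within a deterministic
family of cells appears, for splits on irrelevant covariates, in \citet{tan}.

Bounding the error of a partition by the diameters of its cells is classical; see
Chap.~6 of \citet{dgl}. \citet{klusowski} bounds the sides of the cells when the
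splits use the theoretical criterion. \citet{bettinger} obtain optimal regression
rates for trees whose cells are \emph{constrained} to have a regular shape. That
greedy bisection may produce well-shaped cells by itself was shown by
\citet{mirebeau}, for deterministic triangulations. We use no result from these
works.

\subsection{Class of integrands}

Our only assumption is that there are constants $0<\alpha\leq\beta$ such that
\begin{equation}\label{eq:A}
  \alpha t\leq f(x+te_j)-f(x)\leq\beta t
\end{equation}
for every direction $j$, every $t>0$, and every $x$ with $x,\,x+te_j\in[0,1]^s$.
This holds, for instance, when $f$ is $\mathcal{C}^1$ with positive partial
derivatives on the closed cube.

\citet{cwg} assume that $f$ is strictly increasing in each component and that,
for some $0<\alpha_i<\beta_i$ and all $x,y\in[0,1]^s$,
\begin{equation}\label{eq:cwg}
  \sum_{i=1}^s\alpha_i^2(x_i-y_i)^2\leq\{f(x)-f(y)\}^2
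  \leq\sum_{i=1}^s\beta_i^2(x_i-y_i)^2 .
\end{equation}
Taking $y=x+te_j$ gives \eqref{eq:A}, with $\alpha=\min_i\alpha_i$ and
$\beta=\max_i\beta_i$.

It is important to ask for these inequalities only along the axes. If $s\geq2$
and $f$ is continuous and strictly increasing, the intermediate value theorem
gives $a,b>0$ with $f(ae_1)=f(be_2)$, so the lower bound in \eqref{eq:cwg} cannot
hold for all pairs $x,y$. We take no advantage of this. Condition~\eqref{eq:A}
covers the literal hypothesis, and also the functions for which it was evidently
intended, such as the test function $\exp(\sum_i x_i/i^2)$ of that paper, in any
dimension.

\subsection{Estimated trees}

\begin{thm}\label{thm:main}
  Assume \eqref{eq:A}. For every $r\in(0,1/2)$ such that $r\leq1/s$,
  \[
    \rmse(\Ih)=\OO(N^{-1/2-r}),
  \]
  with a constant that depends only on $s$, $\alpha$, $\beta$ and $r$.
\end{thm}

Theorem~3 of \citet{cwg} asserts this bound for $0<r<r(s)$, where
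\[
  r(s)=\frac12\log_2\Big(1+\frac{3}{4S}\Big),
  \qquad S=\sum_{i=1}^s\frac{\beta_i^2}{\alpha_i^2}\geq s .
\]
Since $1+3/(4S)<2$, we have $r(s)<1/2$. Since $\log(1+z)\leq z$, we have
$r(s)\leq3/(8s\log2)<0.55/s$. Theorem~\ref{thm:main} therefore contains their
theorem in every dimension, and includes the endpoint $r=r(s)$.

For $s\geq3$, one may take $r=1/s$. The following complement, which is not needed
for the above, shows that this is the true exponent for all $s$.

\begin{thm}\label{thm:exact}
  Assume \eqref{eq:A}. There is a constant $C=C(s,\alpha,\beta)$ such that
  \[
    \frac\alpha4\,N^{-1/2-1/s}\leq\rmse(\Ih)\leq C\,N^{-1/2-1/s}.
  \]
  The same bounds hold for the estimator based on the oracle tree.
\end{thm}

\section{Discussion and future work}\label{sec:disc}

On the class \eqref{eq:A}, AdaStrat has the same rate as Haber's estimator, so
the gap between $r(s)$ and $1/s$ came from the analysis and not from the method.
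This is consistent with the toy experiment of \citet{cwg} in dimension five,
where AdaStrat did better than Haber's estimator.

Our results do not cover all $\mathcal{C}^1$ functions. For
$f(x)=x_1+\cos(2\pi x_2)$, a variant of their Example~1, the oracle tree never
cuts the second side. It would be interesting to know how far the lower bound in
\eqref{eq:A} may be relaxed, for instance to partial derivatives that vanish on a
small set. We have also not studied the version of the algorithm for arbitrary
$N$, which lies outside the scope of the original theorem as well.

\appendix

\section*{Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

We use \eqref{eq:A} in two ways. Changing one coordinate at a time gives
\begin{equation}\label{eq:osc}
  |f(x)-f(y)|\leq s\beta\,h(R)\qquad\text{for all }x,y\in R.
\end{equation}
Next, by the law of total variance, $\Delta(R)-\Delta(R,j)$ is a quarter of the
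squared difference between the means of $f$ on $R[j]^+$ and on $R[j]^-$. The
former half is the latter translated by $\mu_j(R)e_j/2$, so
\begin{equation}\label{eq:gain}
  \frac{\alpha^2\mu_j(R)^2}{16}\leq\Delta(R)-\Delta(R,j)
  \leq\frac{\beta^2\mu_j(R)^2}{16}.
\end{equation}

Let $A=2\beta/\alpha$. Call a rectangle $R$ \emph{bad} if some minimiser $j$ of
$\Dh(R,\cdot)$ satisfies $\mu_j(R)<h(R)/A$. This event is defined for every fixed
rectangle, whether or not it is a node of the tree.

\begin{lem}\label{lem:bad}
  There is a constant $C_1=C_1(s,\alpha,\beta)\geq1$ such that, for every
  rectangle $R$,
  \[
    \pr(R\text{ is bad})\leq\frac{C_1}{N\vol(R)}.
  \]
\end{lem}

\begin{proof}
  Put $\delta=\alpha^2h(R)^2/64$. If $\mu_i(R)=h(R)$ and $\mu_j(R)<h(R)/A$, then
  \eqref{eq:gain} gives $\Delta(R,j)-\Delta(R,i)>4\delta-\delta=3\delta$. Such a
  $j$ cannot minimise $\Dh(R,\cdot)$ when all the empirical variances involved
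  are accurate to within $\delta$. Hence, if $R$ is bad, the event
  \[
    E_H=\big\{|\Dh(H)-\Delta(H)|>\delta\big\}
  \]
  occurs for one of the $2s$ halves $H$ of $R$.

  Fix $H$. The number $M$ of sample points in $H$ is binomial, with parameters
  $N$ and $p=\vol(R)/2$. Given $M=m\geq2$, these points are independent and
  uniform on $H$. Let $Z_1,\dots,Z_m$ be the corresponding values of $f$, centred
  at their expectation and divided by $D=s\beta h(R)$. Then $|Z_n|\leq1$ by
  \eqref{eq:osc}, and
  \[
    \frac{\Dh(H)}{D^2}=\frac1m\sum_nZ_n^2-\binom m2^{-1}\sum_{n<n'}Z_nZ_{n'} .
  \]
  The variables $Z_n^2$ and $Z_nZ_{n'}$ are pairwise uncorrelated, with variances
  at most one. Thus $\Dh(H)/D^2$ has mean $\Delta(H)/D^2$ and variance at most
  $1/m+\binom m2^{-1}\leq5/(m+1)$. With
  $\eta=\delta/D^2=\{\alpha/(8s\beta)\}^2$, Chebyshev's inequality gives
  \begin{equation}\label{eq:cheb}
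    \pr(E_H\mid M=m)\leq\frac{5}{\eta^2(m+1)} .
  \end{equation}
  This also holds for $m\leq1$, since the right-hand side then exceeds one.
  Finally,
  \[
    \E\Big[\frac1{M+1}\Big]=\int_0^1\E[z^M]\dd z
    =\int_0^1(1-p+pz)^N\dd z\leq\frac1{Np}.
  \]
  Summing over the $2s$ halves gives the result, with $C_1=20s/\eta^2$.
\end{proof}

\begin{lem}\label{lem:tail}
  Fix $x\in[0,1)^s$, and let $W=N\,h(Q(x))^s$ and $C_2=(4A)^sC_1$. Then
  $\pr(W>u)\leq C_2/u$ for all $u>0$.
\end{lem}

\begin{proof}
  Since $W\leq N$, we may assume that $C_2<u<N$. Define $t$ by $u=N(2At)^s$, so
  that $1/N<t^s<1$. Let $\mathcal F$ be the deterministic family of rectangles
  that contain $x$ and whose sides all have length at least $t$.

  The root belongs to $\mathcal F$. The leaf $Q(x)$ does not, as its volume is
  less than $t^s$. Let $R$ be the last member of $\mathcal F$ on the path from
  the root to $Q(x)$. Its child on this path is not in $\mathcal F$, so the side
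  of $R$ that is cut has length less than $2t$. If $W>u$, then
  $h(R)\geq h(Q(x))>2At$, and so $R$ is bad. Therefore
  \begin{equation}\label{eq:union}
    \pr(W>u)\leq\sum_{R\in\mathcal F}\pr(R\text{ is bad}).
  \end{equation}
  A rectangle that contains $x$ is determined by its side lengths, hence
  \begin{equation}\label{eq:geom}
    \sum_{R\in\mathcal F}\frac1{N\vol(R)}
    =\frac1N\Big(\sum_{l\geq0:\,2^l\leq1/t}2^l\Big)^s
    \leq\frac{2^s}{Nt^s}=\frac{(4A)^s}{u}.
  \end{equation}
  It remains to apply Lemma~\ref{lem:bad}.
\end{proof}

We now conclude. By \eqref{eq:osc}, and since $h(Q(x))\leq1$ and $rs\leq1$,
\begin{equation}\label{eq:leaf}
  \Delta(Q(x))\leq s^2\beta^2h(Q(x))^2\leq s^2\beta^2h(Q(x))^{2rs}
  =s^2\beta^2N^{-2r}W^{2r}.
\end{equation}
By Lemma~\ref{lem:tail}, and since $2r<1$,
\[
  \E[W^{2r}]\leq\int_0^\infty\min\big(1,C_2v^{-1/(2r)}\big)\dd v
  =\frac{C_2^{2r}}{1-2r}.
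\]
This bound depends on neither $x$ nor $N$, so \eqref{eq:mse} gives
$\rmse(\Ih)^2=\OO(N^{-1-2r})$.\qed

\subsection*{Proof of Theorem~\ref{thm:exact}}

Every leaf $Q$ has $h(Q)\geq N^{-1/s}$. Applying \eqref{eq:gain} to its longest
side gives $\Delta(Q)\geq\alpha^2N^{-2/s}/16$, and the lower bound follows from
\eqref{eq:mse}.

For the upper bound, we sharpen \eqref{eq:cheb} using the following inequality
\citep[Section~5a]{hoeffding}. If $Z_1,\dots,Z_m$ are independent and identically
distributed, $m\geq2$, and $U$ is the average of $g(Z_n,Z_{n'})$ over the pairs
$n\neq n'$, where $0\leq g\leq1$, then
\[
  \pr(|U-\E U|\geq\eta)\leq2\exp\big(-2\lfloor m/2\rfloor\eta^2\big).
\]
In the proof of Lemma~\ref{lem:bad}, $\Dh(H)/D^2$ has this form with
$g(z,z')=(z-z')^2/2$, and $g\leq1$ on the range of the $Z_n$ by \eqref{eq:osc}.
So $\pr(E_H\mid M=m)\leq2e^{-(m-1)\eta^2}$, a bound that is trivial for $m\leq1$.
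Since
\[
  \E\big[e^{-\eta^2M}\big]=\big\{1-p(1-e^{-\eta^2})\big\}^N
  \leq\exp\big\{-(1-e^{-\eta^2})Np\big\},
\]
we obtain $\pr(R\text{ is bad})\leq C_3/\{N\vol(R)\}^3$ for some
$C_3=C_3(s,\alpha,\beta)$.

A sum of cubes of positive numbers is at most the cube of their sum, so
\eqref{eq:union} and \eqref{eq:geom} give $\pr(W>u)\leq C_3(4A)^{3s}/u^3$ for
$u>C_2$. As $2/s<3$, the moment $\E[W^{2/s}]$ is bounded uniformly in $x$ and
$N$. The upper bound follows from \eqref{eq:mse} and from \eqref{eq:leaf} with
$r=1/s$.

For the oracle tree, $\Dh$ is replaced by $\Delta$. The events $E_H$ are then
empty, no rectangle is bad, and the same argument applies.\qed

\end{document}
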